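\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{example}{Example}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\CI}{\mathrm{CI}}

\title{The Price of General Equilibrium for the\\ Dyadic Bayesian Bootstrap:\\ Sharp Bounds in Symmetric Gravity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian bootstrap of Sanders (2025) treats each bilateral flow as a function of two independently sampled units. In a trade model, market clearing makes each flow depend on all other units as well. I determine what this costs in large gravity economies with symmetric trade costs and bounded i.i.d.\ fundamentals, for estimators that are smooth functions of dyadic means. For trade-weighted statistics, I find the exact worst-case limiting coverage of the bootstrap in terms of the strength of equilibrium feedback and the dispersion of country size. For a gravity regression without fixed effects, coverage can be arbitrarily close to zero even when the estimator is consistent for the trade elasticity. The data cannot reliably detect the problem: if productivity has a smooth density, every economy with feedback is contiguous to one without. This gives a lower bound, with an exact constant, on the length of any interval that is valid under feedback. The bound applies even when the data contain no feedback. A Bayesian bootstrap that re-solves the equilibrium in each draw attains it.
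\end{abstract}

\section{Introduction}

Bilateral trade flows are equilibrium outcomes. If one region of the world happens to contain a few more productive countries, prices adjust everywhere, and so do flows between other countries. Does this matter for the uncertainty around a statistic computed from those flows? If it does, can a researcher allow for it without committing to a model of how prices adjust?

Sanders (2025) proposes a Bayesian bootstrap for quantitative trade and spatial models that weights each flow by a product of two exponential draws. He justifies it in the model $X_{ij}=h(C_i,C_j)$, where the unit characteristics $C_i$ are i.i.d. General equilibrium enters through a common variable $U$, conditional on which the $C_i$ are still i.i.d. In an economy with $n$ countries, however, prices are functions of $C_1,\dots,C_n$. They fluctuate at the rate $n^{-1/2}$, which is also the rate of the estimator.

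This paper determines how far the frequentist guarantee extends to such economies. I use the gravity model of Allen, Arkolakis and Takahashi (2020) with symmetric trade costs and bounded i.i.d.\ fundamentals. One number, $\rho\in(-1,1)$, measures equilibrium feedback. The dyadic model is the case $\rho=0$, in which the supply elasticity equals the trade elasticity. An Armington endowment economy with trade elasticity $\epsilon$ has $\rho=-\epsilon/(1+\epsilon)$. I consider smooth functions of dyadic means, and let $n\to\infty$.

The first main result is the exact range of the limiting coverage for trade-weighted statistics, such as the average tariff or the share of trade within agreements. Suppose that domestic trade is negligible and that exports differ across countries by a factor of at most $\Lambda$. Then the worst-case coverage of a credible interval with normal critical value $z$ is
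\[
2\Phi\Big(z\Big[\sqrt{1-\rho^2+\rho^2k^2}-|\rho|k\Big]\Big)-1,
\qquad k=\frac{\Lambda+1}{2\sqrt\Lambda}.
\]
For a 95\% interval in an Armington economy with $\epsilon=5$, this is 26\% with equally sized countries and 6\% when $\Lambda=100$. I also give sharp formulas for economies with a common home share and for positive semidefinite geographies. Outside the trade-weighted class there is no positive lower bound, as a log-linear gravity regression shows.

The second main result applies to all procedures. If productivity has a smooth density, the law of the data under any $\rho$ is contiguous to a law from the dyadic model. An interval that is valid under feedback must therefore pay for it even when none is present, and I find the exact constant. In the regression example, any interval that is at most a fixed multiple as long as the Bayesian bootstrap interval in the dyadic model has worst-case limiting coverage zero at every $\rho\neq0$. The lower bound is attained by a Bayesian bootstrap that treats the weights as changes in the mass of each country and solves for the new equilibrium.

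These results do not contradict the theorems of Sanders (2025), whose sampling assumption excludes feedback. Nor do they show that his empirical intervals undercover. In my setting his bootstrap remains exact for estimators that difference out country effects. It is also exact for a random estimand that holds prices at their realized values. What can fail is coverage of the population estimand $T(\PP_{X_{ij}})$.

The paper relates to three literatures. The first studies inference with dyadic data (Graham, 2020; Davezies, D'Haultf{\oe}uille and Guyonvarch, 2021; Menzel, 2021). Recent work addresses degeneracy and heavy tails (Le Minh, 2026; Egger, Ji and Wang, 2026). The failures here occur with bounded, non-degenerate data.

The second studies sampling variation in equilibrium. Munro, Kuang and Wager (2025) derive price-response terms in the variance of treatment effect estimators, Harchaoui, Liu and Pal (2024) derive related terms in entropic optimal transport, and Liao and Kroer (2024) bootstrap Fisher market equilibria. My linearization adapts this type of argument. The repaired bootstrap combines Rubin (1981) with the exact hat algebra of Dekle, Eaton and Kortum (2008).

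The third concerns what one cross-section reveals about feedback. Allen, Arkolakis and Takahashi (2020) show that any elasticities can rationalize given flows. This leaves open whether independence of the fundamentals reveals $\rho$ through fluctuations. For linear models with dense interactions, negative results are known (Manski, 1993; Kelejian and Prucha, 2002; Lee, 2004), and my contiguity theorem is a nonlinear, nonparametric counterpart. Comparing an interacting system with an independent one through a likelihood ratio follows Sznitman (1984). Bounding the length of an interval in one model by its coverage in another follows Low (1997). To my knowledge, the sharp coverage range and the length bound are new.

Section \ref{sec:setting} describes the setting. Section \ref{sec:coverage} gives the coverage results, and Section \ref{sec:lower} gives the lower bound and the procedure that attains it. Section \ref{sec:alt} discusses other methods, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

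\section{Setting}\label{sec:setting}

\subsection{Data Environment}

Country $i$ has fundamentals $C_i=(G_i,A_i)$. Here $G_i$ collects its location and other observed characteristics, and $A_i$ is an unobserved productivity index. The flow from $i$ to $j$ is $F_{ij}/n$, where
\[
F_{ij}=K(G_i,G_j)e^{S_i+S_j}.
\]
Country $i$ has additional home sales $\eta(G_i)e^{2S_i}$. The country effects $S_i$ are determined in equilibrium.

\begin{assumption}[Model]\label{a:model}
The $C_i$ are i.i.d.\ with law $\PP_C$, $A_i$ is bounded, and $G_i$ lies in a compact Euclidean set $\mathcal G$. The function $K$ is symmetric, strictly positive and Lipschitz, and $\eta\ge0$ is bounded and measurable. For some $\rho\in(-1,1)$,
\begin{equation}\label{eq:eq}
S_i=A_i+\rho\log\big(\eta(G_i)e^{S_i}+M_n(G_i)\big),
\qquad M_n(g)=\frac1n\sum_{j=1}^nK(g,G_j)e^{S_j}.
\end{equation}
\end{assumption}

I call $M_n$ \emph{market access}. To motivate \eqref{eq:eq}, let demand be CES with trade elasticity $\epsilon>0$, and let trade costs satisfy $\tau_{ij}^{-\epsilon}=K(G_i,G_j)/n+\eta(G_i)\mathbb I\{i=j\}$. Write the price of good $i$ as $p_i=e^{-S_i/\epsilon}$. The price index is then $P_i=N_i^{-1/\epsilon}$, where $N_i=\eta(G_i)e^{S_i}+M_n(G_i)$. Let country $i$ supply $Z_i(p_i/P_i)^\kappa$ units, with supply elasticity $\kappa\ge0$. If the value of this supply is $e^{S_i}N_i$ for every $i$, then flows take the form above and all markets clear. Taking logarithms gives \eqref{eq:eq} with
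\[
\rho=\frac{\kappa-\epsilon}{1+\epsilon+\kappa},
\qquad A_i=\frac{\epsilon\log Z_i}{1+\epsilon+\kappa}.
\]
This reduction to one equation under symmetry is standard (Allen and Arkolakis, 2014; Allen, Arkolakis and Takahashi, 2020).

The researcher knows $K$ and $\eta$ and observes $X_{ij}=(G_i,S_i,G_j,S_j)$, and hence all flows and incomes.\footnote{For $n\ge3$ the $S_i$ can be recovered from the flows. A change of numeraire adds a common constant to them, which affects none of the examples below.} If $\rho=0$, then $S_i=A_i$ and $X_{ij}=h(C_i,C_j)$, as in Sanders (2025).

The large economy is defined in the same way. For $c=(g,a)$ and $m>0$, let $s(c,m)$ be the unique solution of $s=a+\rho\log(\eta(g)e^s+m)$. Then
\begin{equation}\label{eq:beta}
\frac{\partial s}{\partial\log m}=\beta\equiv\frac{\rho(1-\lambda)}{1-\rho\lambda},
\qquad \lambda\equiv\frac{\eta(g)e^s}{\eta(g)e^s+m}.
\end{equation}
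Here $\lambda$ is the \emph{home share} and $\beta$ is the \emph{effective feedback}. Since $|\beta|\le|\rho|$, the equation
\[
M(g)=\int K(g,g')e^{s(c',M(g'))}\,d\PP_C(c')
\]
is a sup-norm contraction in $\log M$ and has a unique solution with $\log M$ bounded. Let $Q=\mathcal E_\rho(\PP_C)$ be the law of $(G,s(C,M(G)))$. Applying $\mathcal E_\rho$ to the empirical law of $C_1,\dots,C_n$ gives the unique solution of \eqref{eq:eq}.

Conversely, every law $Q$ of $(G,S)$ with $S$ bounded arises from exactly one $\PP_C$. To find it, set $M(g)=\int K(g,g')e^{s'}dQ$ and $A=S-\rho\log(\eta(G)e^S+M(G))$. I can therefore index economies by $(\rho,Q)$, and I write $\PP^n_{\rho,Q}$ for the law of the data. Points are written $o=(g,s)$, and $Qv=\int v\,dQ$. The functions $\beta(o)$ and $\lambda(o)$ are given by \eqref{eq:beta} at $m=M(g)$.

\subsection{Estimator and Estimand}

\begin{assumption}[Estimator]\label{a:est}
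The estimator and its limit are
\[
\hat\theta=\chi\Big(\frac1{n(n-1)}\sum_{i\ne j}f(X_{ij})\Big),
\qquad \theta(Q)=\chi(\bar f),\qquad \bar f=\iint f(o,o')\,dQ(o)\,dQ(o').
\]
The vector-valued function $f$ is measurable and twice continuously differentiable in $(s,s')$. It and these derivatives are bounded on bounded sets. The real function $\chi$ is measurable and continuously differentiable near $\bar f$.
\end{assumption}

This class includes ratios, OLS and linear instrumental variables. Sanders (2025) defines the estimand by applying the estimator to the marginal law of one dyad, which here gives $\theta_n=\chi(\E f(X_{12}))$. Theorem \ref{t:limit} shows that $\theta_n$ and $\theta(Q)$ differ negligibly.

His Bayesian bootstrap draws $V_i\overset{\rm iid}\sim\mathrm{Exp}(1)$, sets $W_i=V_i/\sum_jV_j$, and computes
\[
\hat\theta^*=\chi\Big(\sum_{i\ne j}W_iW_jf(X_{ij})\Big/\sum_{i\ne j}W_iW_j\Big).
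\]
Let $\BB_n$ be the interval between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\theta^*$, and let $z=\Phi^{-1}(1-\alpha/2)$.

\begin{example}[Gravity regression]
A country lies in region 1 with probability $1/3$ and in region 2 otherwise. Let $\eta=0$ and
\[
K(1,1)=2,\qquad K(1,2)=1/2,\qquad K(2,2)=5/4.
\]
Productivity is independent of location and has positive variance. Since $\E K(g,G)=1$ in both regions, $M$ is constant. Under $Q$, therefore, $S$ equals $A$ plus a constant.

The researcher regresses $\log F_{ij}$ on a constant and $x_{ij}=\epsilon^{-1}\log K(G_i,G_j)$, which is minus the log trade cost up to a constant. We have $\log F_{ij}=\epsilon x_{ij}+S_i+S_j$. In the limit the error is independent of the regressor, so the slope $\theta(Q)$ equals the trade elasticity $\epsilon$. $\triangle$
\end{example}

\section{Theory: Coverage of the Bayesian Bootstrap}\label{sec:coverage}

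\subsection{Limiting Coverage}

Let $p(g,o')=K(g,g')e^{s'}/M(g)$ be the density of import shares with respect to $Q$. Define the Markov operator $\Pi$ and its adjoint by
\[
\Pi v(o)=\int p(g,o')v(o')\,dQ(o'),\qquad
\Pi^*v(o')=\int p(g,o')v(o)\,dQ(o).
\]
The usual dyadic influence function is
\[
\psi_0(o)=\nabla\chi(\bar f)'\int\big\{f(o,o')+f(o',o)-2\bar f\big\}\,dQ(o').
\]
Write $\dot\psi_0=\partial\psi_0/\partial s$, and let $\Pi^*\beta$ denote the map $v\mapsto\Pi^*(\beta v)$. The influence function in equilibrium is
\begin{equation}\label{eq:psi}
\psi_\rho=\psi_0+\phi-Q\phi,\qquad \phi=\sum_{r\ge1}(\Pi^*\beta)^r\dot\psi_0 .
\end{equation}
Term $r$ is the effect of a country on the estimator through $r$ rounds of price adjustment. The series converges uniformly on bounded sets, because $\Pi^*$ is a contraction on $L^1(Q)$ with a bounded kernel. Put $\sigma_0^2=Q\psi_0^2$ and $\sigma_\rho^2=Q\psi_\rho^2$.

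I also define a \emph{frozen-price estimand} $\theta_n^{\rm fr}$. It is $\theta(\cdot)$ evaluated at the law of $(G,s(C,M_n(G)))$, where $C$ is a new draw from $\PP_C$ and the realized $M_n$ is held fixed.

\begin{thm}[Limiting coverage]\label{t:limit}
Under Assumptions \ref{a:model} and \ref{a:est}, if $\sigma_0,\sigma_\rho>0$, then:
\begin{enumerate}
\item $\theta_n=\theta(Q)+O(1/n)$ and $\sqrt n(\hat\theta-\theta(Q))\overset d\to\mathcal N(0,\sigma_\rho^2)$.
\item The endpoints of $\BB_n$ are $\hat\theta\pm z\sigma_0/\sqrt n+o_p(n^{-1/2})$. Its coverage of $\theta(Q)$, and of $\theta_n$, tends to $2\Phi(z\sigma_0/\sigma_\rho)-1$.
\item Its coverage of $\theta_n^{\rm fr}$ tends to $1-\alpha$.
\end{enumerate}
\end{thm}

Part 3 gives a sense in which one may condition on general equilibrium effects. It requires changing the target, since $\theta_n^{\rm fr}$ in general differs from $\theta_n$ by a random amount of the same order as the interval. No change is needed if $\E_Q[\beta\dot\psi_0\mid G]=0$, because then $\phi=0$. This covers estimators that difference out the country effects.

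\begin{example}[Gravity regression]
Let $D(g)=2(\E[x_{12}\mid G_1=g]-\E x_{12})/\Var(x_{12})$. It has mean zero and is not zero. We have $\psi_0=D(g)(s-\E S)$ and $\dot\psi_0=D$, with moments of $S$ taken under $Q$. Put $\omega(s)=e^s/\E e^S$. Every mean-zero function of $g$ satisfies $\E[K(g,G)D(G)]=D(g)/2$, so $\Pi^*D=\Pi^*(\omega D)=\omega D/2$. Hence $\phi=c\,\omega D$ with $c=\rho/(2-\rho)$, and
\begin{equation}\label{eq:ex}
\frac{\sigma_\rho^2}{\sigma_0^2}
=\frac{\E\big[(S-\E S+c\,\omega(S))^2\big]}{\Var(S)}\ \ge\ \frac{c^2}{\Var(A)} .
\end{equation}
In an Armington economy with $\epsilon=5$ and $A=\pm0.1$ with equal probability, the 95\% interval covers the trade elasticity with limiting probability 0.48. For any $\rho\ne0$, the limiting coverage tends to zero as $\Var(A)\to0$. The reason is that the random number of countries in each region moves market access, which acts as an omitted variable of order $n^{-1/2}$. Reweighting the observed flows does not reproduce this variation. $\triangle$
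\end{example}

These conclusions carry over to a counterfactual prediction that is continuous and strictly increasing in $\theta$ given the data, because quantiles commute with such maps.

\subsection{The Exact Range for Trade-Weighted Statistics}

In the example, coverage tends to zero while countries become equal in size. For the following class of estimators, size dispersion and feedback together limit the error.

\begin{defn}[Trade-weighted estimator]
The estimator is \emph{trade-weighted} if $f(X_{ij})=F_{ij}\tilde f(G_i,G_j)$ for some $\tilde f$, and $\chi$ is homogeneous of degree zero.
\end{defn}

Let $y(o)=e^sM(g)$ denote exports. Say that \emph{size dispersion is at most} $\Lambda$ if $\operatorname{ess\,sup}y\le\Lambda\operatorname{ess\,inf}y$ under $Q$. With $k=(\Lambda+1)/(2\sqrt\Lambda)$, define
\[
t_\pm(b)=\sqrt{1-b^2+b^2k^2}\pm|b|k,\qquad
t^{\rm psd}_\pm(b)=\sqrt{1-b+b^2k^2/4}\pm|b|k/2 .
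\]

\begin{thm}[Exact range]\label{t:range}
Let Assumptions \ref{a:model} and \ref{a:est} hold for a trade-weighted estimator with $\sigma_0>0$, and let size dispersion be at most $\Lambda$.
\begin{enumerate}
\item If all countries have the same home share, so that $\beta$ is constant, then
$t_-(\beta)\le\sigma_0/\sigma_\rho\le t_+(\beta)$.
\item If in addition $K$ is a positive semidefinite kernel, then
$t_-^{\rm psd}(\beta)\le\sigma_0/\sigma_\rho\le t_+^{\rm psd}(\beta)$.
\item Both ranges are sharp. For every $\rho\ne0$, home share $\lambda\in[0,1)$ and $\Lambda\ge1$, each value strictly between the bounds is attained by a trade-weighted average in an economy with four types of countries.
\item If home shares vary and $|\beta|\le b<1$, then $\sigma_0\ge t_-(b)\,\sigma_\rho$.
\end{enumerate}
\end{thm}

Positive semidefinite kernels include $e^{-a\|g-g'\|}$ and $(1+\|g-g'\|)^{-a}$ for $a>0$. For such geographies and equally sized countries, the ratio lies between $1$ and $1-\beta$. The bootstrap is then weakly conservative under negative feedback and weakly undercovers under positive feedback.

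The protection from negative feedback requires equal sizes. For every $\beta\ne0$ and $\Lambda>1$ we have $t_-^{\rm psd}(\beta)<1$, and both lower bounds are of order $\Lambda^{-1/2}$ as $\Lambda\to\infty$. A large country can have little direct influence on a statistic and still move the prices faced by the small countries that determine it. Table \ref{tab} evaluates the formulas.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|c|c|}
\hline
Economy & Kernel & $\Lambda=1$ & $\Lambda=10$ & $\Lambda=100$ & $\Lambda=1000$\\
\hline\hline
$\kappa=0$, $\lambda=0$ & Any & 0.256 & 0.158 & 0.056 & 0.018\\
($\beta=-5/6$) & Semidefinite & 0.950 & 0.888 & 0.565 & 0.213\\
\hline
$\kappa=0$, $\lambda=0.8$ & Any & 0.922 & 0.899 & 0.769 & 0.426\\
($\beta=-1/10$) & Semidefinite & 0.950 & 0.942 & 0.895 & 0.694\\
\hline
$\kappa=16$, $\lambda=0$ & Any & 0.673 & 0.517 & 0.223 & 0.074\\
($\beta=1/2$) & Semidefinite & 0.673 & 0.562 & 0.282 & 0.098\\
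\hline
\end{tabular}
\caption{Worst-case limiting coverage of the 95\% Bayesian bootstrap interval for trade-weighted statistics, with trade elasticity $\epsilon=5$.}\label{tab}
\end{table}

\section{Theory: A Lower Bound for All Procedures}\label{sec:lower}

\subsection{Feedback Cannot Be Detected Consistently}

One might hope for a procedure that agrees with the Bayesian bootstrap in the dyadic model and widens when the data show feedback. I now show that no such procedure exists.

\begin{defn}[Smooth law]
A law $Q$ is \emph{smooth} if $S$ is bounded and has a conditional density $q(s\mid g)$ such that $q^{1/4}$ is twice continuously differentiable in $s\in\mathbb R$, with $q^{1/4}$ and both derivatives bounded uniformly in $(g,s)$. The neighborhood $\mathcal Q_\delta(Q)$ consists of the smooth laws within total variation distance $\delta$ of $Q$ under which $|S|\le\operatorname{ess\,sup}_Q|S|+\delta$.
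\end{defn}

\begin{thm}[Contiguity]\label{t:contig}
Under Assumption \ref{a:model}, if $Q$ is smooth, then $\PP^n_{\rho,Q}$ and $\PP^n_{\rho_0,Q}$ are mutually contiguous for all $\rho,\rho_0\in(-1,1)$.
\end{thm}

That is, a sequence of events whose probability vanishes under one value of $\rho$ has vanishing probability under every other. This holds although all flows and trade costs are observed without error. The model places no exclusion restriction on the joint law of $A$ and $G$. An instrument for the supply elasticity would be such a restriction.

\subsection{The Lower Bound}

\begin{thm}[Length bound]\label{t:lower}
Let Assumptions \ref{a:model} and \ref{a:est} hold at a smooth $Q$. Let $\rho,\rho_0\in(-1,1)$ with $\sigma_\rho(Q)>0$, and let $L,\delta>0$. Suppose that $\CI_n$ is any sequence of intervals, possibly randomized, whose length satisfies
\begin{equation}\label{eq:short}
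\PP^n_{\rho_0,Q'}\big\{|\CI_n|\le2L/\sqrt n\big\}\to1\quad\text{for every }Q'\in\mathcal Q_\delta(Q).
\end{equation}
Then
\[
\inf_{Q'\in\mathcal Q_\delta(Q)}\ \liminf_{n\to\infty}\ \PP^n_{\rho,Q'}\{\theta(Q')\in\CI_n\}
\ \le\ 2\Phi\big(L/\sigma_\rho(Q)\big)-1 .
\]
\end{thm}

Take $\rho_0=0$. Coverage $1-\alpha$ under feedback $\rho$ then requires $L\ge z\sigma_\rho(Q)$ for data from the dyadic model, where the Bayesian bootstrap uses $z\sigma_0(Q)$. The infimum is outside the limit. The bound therefore applies to procedures that are only required to be valid at each fixed economy, with no uniformity.

\begin{cor}[No constant inflation suffices]\label{c:zero}
Consider the kernel and regression of the running example, and smooth laws $Q$ that put mass on both regions and have $\sigma_0>0$. Suppose that, for some constant $R$, $\PP^n_{0,Q}\{|\CI_n|\le R\,|\BB_n|\}\to1$ for every such $Q$. Then for every $\rho\ne0$,
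\[
\inf_Q\ \liminf_{n\to\infty}\ \PP^n_{\rho,Q}\{\theta(Q)\in\CI_n\}=0 .
\]
\end{cor}

The target here is the population regression coefficient, whether or not the regression is correctly specified. This is the misspecification-robust target of Sanders (2025). The structural elasticity in the example could instead be recovered with country fixed effects.

\subsection{Attaining the Bound}

The prior in Sanders (2025) makes $h$ independent of $\PP_C$, so flows stay fixed when $\PP_C$ is redrawn. In equilibrium, $h$ depends on $\PP_C$ through market access. For a given $\rho$, this dependence can be computed from expenditure shares.

\begin{algo}[Equilibrium Bayesian bootstrap]\label{alg}\leavevmode
\begin{enumerate}
\item Input: the data and a value of $\rho$. Compute the shares $\lambda_{i0}=\eta(G_i)e^{S_i}/N_i$ and $\lambda_{ij}=K(G_i,G_j)e^{S_j}/(nN_i)$.
\item For each bootstrap draw:
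\begin{enumerate}
\item Draw $V_i\overset{\rm iid}\sim\mathrm{Exp}(1)$ and set $W_i=V_i/\sum_jV_j$.
\item Iterate $u_i\leftarrow\big(\lambda_{i0}u_i+\sum_{j=1}^n\lambda_{ij}\,nW_j\,u_j\big)^\rho$ to convergence, starting from $u_i=1$.
\item Compute $\hat\theta^{**}=\theta\big(\sum_iW_i\delta_{(G_i,\,S_i+\log u_i)}\big)$.
\end{enumerate}
\item Report the interval $\mathrm{EB}_n(\rho)$ between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\theta^{**}$.
\end{enumerate}
\end{algo}

\begin{thm}[Attainment]\label{t:attain}
Let Assumptions \ref{a:model} and \ref{a:est} hold.
\begin{enumerate}
\item At the true $\rho$ and for every $n$, $\hat\theta^{**}=\theta\big(\mathcal E_\rho(\sum_iW_i\delta_{C_i})\big)$.
\item At the true $\rho$, if $\sigma_\rho>0$, the endpoints of $\mathrm{EB}_n(\rho)$ are $\hat\theta\pm z\sigma_\rho/\sqrt n+o_p(n^{-1/2})$, and its coverage of $\theta(Q)$ tends to $1-\alpha$.
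\item Let $\mathcal R\subset(-1,1)$ be finite, and let $Q$ be smooth with $\sigma_\rho(Q)>0$ for all $\rho\in\mathcal R$. Let $\CI_n$ be the convex hull of $\bigcup_{\rho\in\mathcal R}\mathrm{EB}_n(\rho)$. For every $L>z\max_{\rho\in\mathcal R}\sigma_\rho(Q)$ there is a $\delta>0$ such that \eqref{eq:short} holds for every $\rho_0$, and the limiting coverage is at least $1-\alpha$ for all $\rho\in\mathcal R$ and $Q'\in\mathcal Q_\delta(Q)$.
\end{enumerate}
\end{thm}

Theorems \ref{t:lower} and \ref{t:attain} together identify $z\max_{\rho\in\mathcal R}\sigma_\rho(Q)$ as the infimum of the constants $L$ in \eqref{eq:short} that are compatible with validity over $\mathcal R$.

Part 1 preserves the finite-sample Bayesian interpretation. Given $\rho$, the data and the fundamentals determine each other. The measure $\sum_iW_i\delta_{C_i}$ is a draw from the limiting Dirichlet process posterior for $\PP_C$ used by Rubin (1981) and Sanders (2025), and $\hat\theta^{**}$ is the estimand evaluated at that draw.

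\section{Comparison with Alternative Methods}\label{sec:alt}

Sanders (2025) compares his method with the pigeonhole bootstrap and with analytic dyadic standard errors. In the non-degenerate dyadic model, all three have endpoints $\hat\theta\pm z\sigma_0/\sqrt n+o_p(n^{-1/2})$. By Theorem \ref{t:contig}, any interval with this property at a smooth $Q$ keeps it under every $\rho$. It then has the limiting coverage given in Theorem \ref{t:limit}. Agreement among these methods is therefore not evidence that feedback is harmless.

\section{Conclusion}\label{sec:concl}

In symmetric gravity economies, market clearing changes the sampling variance of dyadic estimators at first order. For trade-weighted statistics with a common home share, the resulting range of coverage has a closed form. At smooth laws, validity under feedback has an exact cost in interval length, which must be paid whether or not feedback is present. A researcher can meet that bound by specifying candidate values for the feedback and re-solving the equilibrium in each bootstrap draw.

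The coverage and length results are asymptotic. They do not cover asymmetric trade costs, zero flows, or economies in which single countries remain large in the limit.

\appendix
\section{Proofs}

\subsection{Notation and Two Lemmas}

Fix $(\rho,Q)$. Constants $C$ do not depend on $n$, $\|\cdot\|_\infty$ is the sup norm, and $R_n=O_1(a_n)$ means $\E|R_n|=O(a_n)$.

Let $S_i^\circ=s(C_i,M(G_i))$, so that the $O_i=(G_i,S_i^\circ)$ are i.i.d.\ with law $Q$. Consider a country whose effect is $s$ at market access $M(g)$, and let $\Psi(o,d)$ be its effect at market access $M(g)e^d$. If $\tilde\lambda$ is its home share at the new point, then
\[
\partial_d\Psi=\frac{\rho(1-\tilde\lambda)}{1-\rho\tilde\lambda},\qquad
\partial_s\Psi=\frac{1-\rho\lambda(o)}{1-\rho\tilde\lambda}.
\]
Thus $\Psi(o,0)=s$, $\partial_d\Psi(o,0)=\beta(o)$ and $|\partial_d\Psi|\le|\rho|$, and $\partial_s\Psi$ is bounded away from zero. The share $\tilde\lambda$ is either zero or a shifted logistic function of $\Psi-d$. Each partial derivative of $\Psi$ in $(s,d)$, of any positive order, is therefore bounded uniformly in $g$. The same holds for $\Psi^-$, the inverse of $\Psi$ in $s$.

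Let each of $W$ and $W'$ be either the uniform vector $(1/n,\dots,1/n)$ or the bootstrap weight vector, which is independent of the data. In both cases $\E\sum_iW_i^2\le2/n$. Put
\[
\nu=\sum_iW_i\delta_{O_i}-Q,\qquad \nu'=\sum_iW_i'\delta_{O_i}-Q,\qquad \xi(g)=\nu\,p(g,\cdot).
\]
Let $Me^\Delta$ be market access in the economy with fundamentals $\sum_iW_i\delta_{C_i}$, and let $S_i^W=\Psi(O_i,\Delta(G_i))$ be its country effects. For uniform $W$ this is the observed economy. Since $Qp(g,\cdot)=1$, the equilibrium condition reads
\begin{equation}\label{eq:Delta}
e^{\Delta(g)}=\sum_jW_jp(g,O_j)e^{S_j^W-S_j^\circ}
=1+\xi(g)+\sum_jW_jp(g,O_j)\big(e^{S_j^W-S_j^\circ}-1\big).
\end{equation}

\begin{lem}\label{l:basic}
Let $Qu^2<\infty$ and $|v(o,o')|\le C|u(o)|$.
\begin{enumerate}
\item[(a)] $(\nu'\otimes\nu)v=O_1(1/n)$ and $\E\big(\sum_jW_j|\nu'v(\cdot,O_j)|\big)^2=O(1/n)$.
\item[(b)] $\|\Delta\|_\infty\le C$ and $\E\|\Delta\|_\infty^2=O(1/n)$.
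\item[(c)] $\nu'(u\Delta)=O_p(1/n)$. If $u$ is bounded, it is $O_1(1/n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\tilde v$ be $v$ centered in each argument. Then $(\nu'\otimes\nu)v=\sum_{i,j}W_i'W_j\tilde v(O_i,O_j)$. Condition on the weights. The diagonal terms have total expected absolute value at most $C\sum_iW_i'W_i$. Off-diagonal terms for different unordered pairs are uncorrelated, so their sum has second moment at most $C\sum_iW_i'^2\sum_jW_j^2$. The first claim follows by Cauchy--Schwarz.

For the second claim, Jensen's inequality gives the bound $\E\sum_jW_j(\nu'v(\cdot,O_j))^2$. Given the weights and $O_j$, the terms of $\nu'v(\cdot,O_j)$ with $i\ne j$ are independent and centered. Including the term $i=j$, its second moment given the weights is at most $C\sum_iW_i'^2$.

(b) The first equality in \eqref{eq:Delta} gives $\|\Delta\|_\infty\le\|\log(1+\xi)\|_\infty+|\rho|\|\Delta\|_\infty$. Since $1+\xi$ is an average of values of $p$, it is bounded above and away from zero. Hence $\|\Delta\|_\infty\le C\|\xi\|_\infty\le C$.

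I use the following case of Theorem 2.14.1 in van der Vaart and Wellner (1996). For a pointwise measurable class with a square-integrable envelope and polynomial uniform covering numbers, the supremum of the centered sample mean has second moment $O(1/n)$. The classes $\{p(g,O)-1\}_g$ and $\{V(p(g,O)-1)\}_g$ qualify, because they are Lipschitz in $g\in\mathcal G$ with constants $C$ and $CV$. The first class handles uniform weights. The second handles bootstrap weights on the event $\bar V\ge1/2$, whose complement has probability $O(1/n)$.

(c) Use $\Delta=e^\Delta-1+O(\|\Delta\|_\infty^2)$ and \eqref{eq:Delta}. With $v(o,o')=u(o)p(g,o')$,
\[
|\nu'(u\Delta)|\le|(\nu'\otimes\nu)v|
+C\|\Delta\|_\infty\sum_jW_j|\nu'v(\cdot,O_j)|
+C\|\Delta\|_\infty^2\Big(\sum_iW_i'|u(O_i)|+Q|u|\Big).
\]
Now apply (a), (b) and Cauchy--Schwarz.
\end{proof}

The next lemma uses $W$ to determine the equilibrium and $W'$ to average the flows.

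\begin{lem}\label{l:exp}
Let $f$ be scalar and $\chi$ the identity. Then
\begin{equation}\label{eq:GE}
Q(\beta\dot\psi_0\Delta)=\nu\phi+O_1(1/n)
\end{equation}
and
\begin{equation}\label{eq:exp}
\sum_{i,j}W_i'W_j'f(G_i,S_i^W,G_j,S_j^W)=\bar f+\nu'\psi_0+\nu\phi+O_1(1/n).
\end{equation}
Equation \eqref{eq:exp} also holds if the terms $i=j$ are dropped and the weights renormalized.
\end{lem}

\begin{proof}
A Taylor expansion of \eqref{eq:Delta} gives, uniformly in $g$,
\[
\Delta(g)=\xi(g)+\sum_jW_jp(g,O_j)\beta(O_j)\Delta(G_j)+O(\|\Delta\|_\infty^2).
\]
Let $w=\beta(\dot\psi_0+\phi)$, so that $\Pi^*w=\phi$ by \eqref{eq:psi}. Integrating against $w\,dQ$ gives
\[
Q(w\Delta)=\nu\phi+Q(\beta\phi\Delta)+\nu(\beta\phi\Delta)+O(\|\Delta\|_\infty^2).
\]
Since $w-\beta\phi=\beta\dot\psi_0$, Lemma \ref{l:basic}(b) and (c) yield \eqref{eq:GE}.

Let $H(o,o')=\partial_s\{f(o,o')+f(o',o)\}$, so that $QH(o,\cdot)=\dot\psi_0(o)$. By a second Taylor expansion, the left side of \eqref{eq:exp} equals
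\[
\bar f+\nu'\psi_0+(\nu'\otimes\nu')f
+\sum_iW_i'\beta(O_i)\Delta(G_i)\big\{\dot\psi_0(O_i)+\nu'H(O_i,\cdot)\big\}
+O(\|\Delta\|_\infty^2).
\]
By Lemma \ref{l:basic}(a) and (b), the third term and the part involving $H$ are $O_1(1/n)$. By (c), the remaining sum is $Q(\beta\dot\psi_0\Delta)+O_1(1/n)$. This proves \eqref{eq:exp}. Finally, dropping the diagonal changes a weighted average of bounded terms by at most $C\sum_iW_i'^2=O_1(1/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:limit}}

Write $\nu_n$ and $\nu_n^*$ for $\nu$ under uniform and bootstrap weights. Apply Lemma \ref{l:exp} to each coordinate of $f$, with $W$ uniform, and then apply the delta method. Taking $W'$ uniform and then equal to the bootstrap weights gives
\begin{align}
\hat\theta-\theta(Q)&=\nu_n\psi_\rho+o_p(n^{-1/2}),\label{eq:hat}\\
\hat\theta^*-\hat\theta&=(\nu_n^*-\nu_n)\psi_0+o_p(n^{-1/2}).\label{eq:star}
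\end{align}
The central limit theorem applies to \eqref{eq:hat}. Taking expectations in the off-diagonal version of \eqref{eq:exp} gives $\E f(X_{12})=\bar f+O(1/n)$. This proves part 1.

For a bounded $\psi$ with sample mean $\bar\psi$,
\begin{equation}\label{eq:mult}
\sqrt n(\nu_n^*-\nu_n)\psi=\frac1{\bar V\sqrt n}\sum_i(V_i-1)(\psi(O_i)-\bar\psi).
\end{equation}
By Lindeberg's theorem, its conditional law tends to $\mathcal N(0,\Var_Q\psi)$ almost surely. By Markov's inequality, the remainder in \eqref{eq:star} is also conditionally negligible, in probability. The conditional quantiles of $\sqrt n(\hat\theta^*-\hat\theta)$ therefore converge in probability to $\pm z\sigma_0$. This proves part 2.

The frozen-price estimand is $\theta(\cdot)$ at the law of $(g,\Psi(o,\Delta(g)))$ for $o\sim Q$. A Taylor expansion and \eqref{eq:GE} give $\theta_n^{\rm fr}=\theta(Q)+\nu_n\phi+o_p(n^{-1/2})$. Hence $\hat\theta-\theta_n^{\rm fr}=\nu_n\psi_0+o_p(n^{-1/2})$, which proves part 3. \qed

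\subsection{Proof of Theorem \ref{t:range}}

The operator $\Pi$ is self-adjoint when countries are weighted by exports, whereas variances weight them by squared exports. The following lemma compares the two norms. Its two-dimensional step is a known computation for oblique projections (see Feldman, Krupnik and Markus, 1991).

\begin{lem}\label{l:norm}
Let $B$ be self-adjoint on $L^2(y\,dQ)$ with spectrum in $[l,u]$, where $l>0$. Let $\|v\|_*^2=Q(y^2v^2)$, and let size dispersion be at most $\Lambda$. Then for all $v$,
\[
T_-\|v\|_*\le\|Bv\|_*\le T_+\|v\|_*,\qquad
T_\pm=\sqrt{lu+\tfrac14(u-l)^2k^2}\pm\tfrac12(u-l)k .
\]
\end{lem}

\begin{proof}
The case $l=u$ is trivial. Otherwise put $c_0=(u+l)/2$ and $c_1=(u-l)/2$. By the spectral theorem, $B$ is the average over $x\in[l,u]$ of the operators $c_0I+c_1J_x$, where $J_x=2\,\mathbb I\{B>x\}-I$. For the upper bound it suffices to treat one such operator, $c_0I+c_1J$. We have $J^2=I$, and $J$ is an isometry of $L^2(y\,dQ)$. Hence $\|J\|_*\le\sqrt\Lambda$.

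If $Jv=\pm v$, the bound follows from $u\le T_+$. Otherwise $v$ and $Jv$ span a $J$-invariant plane on which $J$ has trace zero. A real $2\times2$ matrix with trace zero has zero diagonal in some orthonormal basis. Choose such a basis for $\|\cdot\|_*$. Since $J^2=I$, after changing the sign of a basis vector if needed, we have on this plane
\begin{equation}\label{eq:2by2}
c_0I+c_1J=\begin{pmatrix}c_0&c_1a\\ c_1/a&c_0\end{pmatrix},
\qquad \Lambda^{-1/2}\le a\le\Lambda^{1/2}.
\end{equation}
Put $k_a=(a+1/a)/2\le k$. The determinant and the sum of squared entries show that the singular values are
\[
\sqrt{c_0^2-c_1^2+c_1^2k_a^2}\pm c_1k_a .
\]
The larger is at most $T_+$, which proves the upper bound. Applying that bound to $B^{-1}$ gives $\|B^{-1}\|_*\le T_+/(lu)=1/T_-$.
\end{proof}

\paragraph{Parts 1 and 2.} By homogeneity, $\nabla\chi(\bar f)'\bar f=0$. So $\psi_0$ is $e^s$ times a function of $g$, and $\dot\psi_0=\psi_0$. The kernel $y(o)p(g,o')=K(g,g')e^{s+s'}$ is symmetric. It follows that $\Pi^*(yv)=y\Pi v$ and that $\Pi$ is self-adjoint on $L^2(y\,dQ)$. As $\Pi$ is Markov, its spectrum lies in $[-1,1]$. It lies in $[0,1]$ if $K$ is positive semidefinite.

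Put $v_0=\psi_0/y$ and $v=(\psi_0+\phi)/y$. By \eqref{eq:psi},
\begin{equation}\label{eq:v}
v=v_0+\Pi(\beta v).
\end{equation}
If $\beta$ is constant, integrating against $y\,dQ$ gives $(1-\beta)Q(yv)=Q\psi_0=0$. Thus $\psi_\rho=yv$, and
\[
\sigma_\rho=\|v\|_*,\qquad \sigma_0=\|(I-\beta\Pi)v\|_* .
\]
Apply Lemma \ref{l:norm} with $\{l,u\}=\{1-\beta,1+\beta\}$ for part 1, and with $\{l,u\}=\{1,1-\beta\}$ for part 2.

\paragraph{Part 3.} Let a type $g$ consist of a bloc, $+$ or $-$, and a size, small or large. Choose $y_g$ depending only on size, with ratio $\Lambda$ between large and small, and scale it so that the masses $Q(g)=1/(4y_g)$ sum to one. Let $J$ be the permutation matrix that exchanges the two sizes within each bloc. Put $\Pi_0=J$ for part 1 and $\Pi_0=(I+J)/2$ for part 2. For $\delta\in(0,1)$, set
\[
K(g,g')=4(1-\delta)\Pi_0(g,g')+\delta,\qquad
S=\log y_G,\qquad \eta(g)=\frac{\lambda}{(1-\lambda)y_g}.
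\]
Then $M\equiv1$, exports are $y_g$, the home share is $\lambda$, and $\Pi$ has matrix $K/4$. In the second case $K$ is positive semidefinite.

Consider the plane of functions that change sign across blocs. On it $\Pi=(1-\delta)\Pi_0$. For $\varphi$ in this plane, the trade-weighted average $\sum_{i\ne j}F_{ij}\varphi(G_i)/\sum_{i\ne j}F_{ij}$ has limit zero and $v_0=(I+\Pi)\varphi$. Both $I+\Pi$ and $I-\beta\Pi$ are invertible on the plane, so every $v$ in it arises from some $\varphi$. Hence $\sigma_0/\sigma_\rho$ takes every value between the two singular values of $I-\beta\Pi$ on the plane, for the norm $\|\cdot\|_*$.

In the orthonormal basis given by the two sizes, $J$ has zero diagonal and off-diagonal entries $\Lambda^{\pm1/2}$. The calculation following \eqref{eq:2by2} then applies with $k_a=k$. As $\delta\downarrow0$, the singular values tend to $t_\pm(\beta)$ in the first case and to $t_\pm^{\rm psd}(\beta)$ in the second.

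\paragraph{Part 4.} Since $\Pi$ preserves positivity, iterating \eqref{eq:v} gives $|v|\le(I-b\Pi)^{-1}|v_0|$. Centering cannot increase a second moment, so Lemma \ref{l:norm} gives $\sigma_\rho\le\|v\|_*\le\sigma_0/t_-(b)$. \qed

\subsection{Proof of Theorem \ref{t:contig}}

It suffices to take $\rho_0=0$. I show that the log likelihood ratio $\mathcal L_n$ of $\PP^n_{\rho,Q}$ to $\PP^n_{0,Q}$ is $O_p(1)$ under both laws. Contiguity then follows from
\[
\PP^n_{\rho,Q}(E)\le e^x\,\PP^n_{0,Q}(E)+\PP^n_{\rho,Q}\{\mathcal L_n>x\},
\]
which holds for all events $E$ and all $x$, and from the analogous inequality in the other direction.

\paragraph{The likelihood ratio.} The $G_i$ have the same law in both economies, so condition on them. Regard $\Delta_i=\log(M_n(G_i)/M(G_i))$ as a function of $S=(S_1,\dots,S_n)$. The equations $S_i=\Psi(G_i,S_i^\circ,\Delta_i)$ define a smooth map $S\mapsto S^\circ$. It is a bijection of $\mathbb R^n$, because the equilibrium exists and is unique.

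Let $B_n$ be the diagonal matrix with entries $\partial_d\Psi(G_i,S_i^\circ,\Delta_i)$. Let $\Pi_n$ be the stochastic matrix with entries $\partial\Delta_i/\partial S_j=K(G_i,G_j)e^{S_j}/(nM_n(G_i))$. Differentiating gives $(I-B_n\Pi_n)\,dS=\mathrm{diag}(\partial_s\Psi)\,dS^\circ$. By a change of variables,
\[
\mathcal L_n=\log\det(I-B_n\Pi_n)
+\sum_i\log\frac{q(S_i^\circ\mid G_i)}{q(S_i\mid G_i)\,\partial_s\Psi(G_i,S_i^\circ,\Delta_i)} .
\]
Under both laws the $S_i$ are bounded uniformly in $n$. The entries of $\Pi_n$, and hence of all its powers, are then at most $C/n$. Therefore
\[
|\log\det(I-B_n\Pi_n)|\le\sum_{r\ge1}\frac{|\rho|^r}{r}\operatorname{tr}(\Pi_n^r)\le C .
\]

\paragraph{Under feedback $\rho$.} The sum in $\mathcal L_n$ equals $-\sum_i\ell(O_i,\Delta(G_i))$, where
\[
\ell(o,d)=\log\frac{q(\Psi(o,d)\mid g)\,\partial_s\Psi(o,d)}{q(s\mid g)} .
\]
We have $\ell(o,0)=0$ and $u(o)\equiv\partial_d\ell(o,0)=\partial_s(\beta q)/q$. The function $\beta q$ is continuously differentiable and compactly supported in $s$, and its derivative vanishes where $q=0$. Hence $\E_Q[u\mid G]=0$.

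Let $\zeta=q^{1/4}$. Smoothness gives $|u|\le C/\zeta$. Since $\zeta$ is Lipschitz in $s$, there is a $c>0$ such that $\zeta(g,\Psi(o,d))\ge\zeta(o)/2$ whenever $|d|\le c\zeta(o)$. In that range,
\[
|\ell(o,d)-u(o)d|\le Cd^2/\zeta(o)^2 .
\]
Because $S$ is bounded and has conditional density $\zeta^4$, we have $Q\zeta^{-2}<\infty$ and $Q\{\zeta\le x\}\le Cx^4$. So $\min_i\zeta(O_i)\ge n^{-1/3}$ with probability tending to one, while $\|\Delta\|_\infty=O_p(n^{-1/2})$. With probability tending to one, therefore,
\[
\sum_i\ell(O_i,\Delta(G_i))
=nQ(u\Delta)+n\,\nu_n(u\Delta)+O\Big(\|\Delta\|_\infty^2\sum_i\zeta(O_i)^{-2}\Big).
\]
The first term is zero, because $\Delta$ is a function of $g$ alone. The other two are $O_p(1)$ by Lemma \ref{l:basic}(b) and (c).

\paragraph{Under no feedback.} Now the observed $(G_i,S_i)$ are i.i.d.\ with law $Q$, and Lemma \ref{l:basic} applies to $\Delta=\log(M_n/M)$ with feedback zero. The sum in $\mathcal L_n$ equals $\sum_i\ell^-(G_i,S_i,\Delta_i)$, where $\ell^-$ is defined like $\ell$ with $\Psi^-$ in place of $\Psi$. Since $\partial_d\Psi^-(o,0)=-\beta(o)$, its derivative at $d=0$ is $-u$. The same expansion shows that the sum is $O_p(1)$. \qed

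\subsection{Proof of Theorem \ref{t:lower}}

\paragraph{A least favorable path.} Write $\psi=\psi_\rho$ and $\sigma=\sigma_\rho(Q)$. Given $(\rho,Q)$, the variable $O_i$ is a fixed one-to-one transformation of the fundamentals. Consider economies in which it has law
\[
d\mu_t=e^{t\psi-\Gamma(t)}\,dQ,\qquad \Gamma(t)=\log Qe^{t\psi}.
\]
Their limiting market access is $Me^{\Delta_t}$, where
\[
\Delta_t(g)=\log\int p(g,o')e^{\Psi(o',\Delta_t(g'))-s'}\,d\mu_t(o').
\]
The right side is continuously differentiable in $(t,\Delta_t)$ for the sup norm, and its derivative in $\Delta_t$ has norm at most $|\rho|$. By the implicit function theorem, $t\mapsto\Delta_t$ is continuously differentiable. We have $\Delta_0=0$, and the derivative at zero solves $\dot\Delta=\Pi\psi+\Pi(\beta\dot\Delta)$.

Let $Q_t$ be the law of $(g,\Psi(o,\Delta_t(g)))$ for $o\sim\mu_t$. Under $\PP^n_{\rho,Q_t}$, the data are a function of $n$ independent draws from $\mu_t$, and this function does not depend on $t$. Up to a normalizing factor depending on $g$, the fourth root of the conditional density of $Q_t$ is
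\[
(\zeta e^{t\psi/4})(g,\Psi^-)\,(\partial_s\Psi^-)^{1/4},\qquad \Psi^-=\Psi^-(g,s,\Delta_t(g)).
\]
The function $\psi$ has two continuous derivatives in $s$, bounded on bounded sets. This follows from Assumption \ref{a:est} and the fact that $\phi$ is $e^s$ times a bounded function of $g$. So $Q_t$ is smooth. The same formula shows that $Q_t\to Q$ in total variation and that the support moves by $O(|t|)$. Thus $Q_t\in\mathcal Q_\delta(Q)$ for small $t$.

The function $\theta_t=\theta(Q_t)$ is continuously differentiable near zero. Integrating the equation for $\dot\Delta$ against $w\,dQ$, as in Lemma \ref{l:exp}, gives $Q(\beta\dot\psi_0\dot\Delta)=Q(\phi\psi)$. Hence
\[
\frac{d\theta_t}{dt}\Big|_{t=0}=Q(\psi_0\psi)+Q(\beta\dot\psi_0\dot\Delta)=\sigma^2=\Gamma''(0).
\]

\paragraph{Average coverage.} Fix $0<\sigma_-<\sigma<\sigma_+$. Choose $a>0$ so that, on $[-a,a]$,
\[
Q_t\in\mathcal Q_\delta(Q),\qquad d\theta_t/dt\ge\sigma_-^2,\qquad \sigma_-^2\le\Gamma''\le\sigma_+^2 .
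\]
Give $t$ the uniform prior on $[-a,a]$. Given $O_1,\dots,O_n$ and any independent randomization, the posterior density is proportional to $\exp\{n(t\bar\psi-\Gamma(t))\}$. Its maximizer $\hat t$ is consistent. With probability tending to one, $\hat t$ is therefore at least $n^{-1/4}$ from $\pm a$. On that event, the ratio of the posterior density at $t$ to its value at $\hat t$ lies between $e^{-n\sigma_+^2(t-\hat t)^2/2}$ and $e^{-n\sigma_-^2(t-\hat t)^2/2}$.

If $|\CI_n|\le2L/\sqrt n$, the set $\{t:\theta_t\in\CI_n\}$ has diameter at most $2L/(\sigma_-^2\sqrt n)$. Its posterior probability is then at most
\[
\frac{\int_{|x|\le L/\sigma_-^2}e^{-\sigma_-^2x^2/2}\,dx}{\int_{|x|\le n^{1/4}}e^{-\sigma_+^2x^2/2}\,dx}
\ \longrightarrow\ \frac{\sigma_+}{\sigma_-}\big\{2\Phi(L/\sigma_-)-1\big\}.
\]
By \eqref{eq:short} and Theorem \ref{t:contig}, $\PP^n_{\rho,Q_t}\{|\CI_n|>2L/\sqrt n\}\to0$ for each $t$. Independent randomization does not affect this step, since it leaves the likelihood ratio unchanged. Dominated convergence and Fatou's lemma now give
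\[
\frac1{2a}\int_{-a}^a\liminf_n\PP^n_{\rho,Q_t}\{\theta_t\in\CI_n\}\,dt
\le\frac{\sigma_+}{\sigma_-}\big\{2\Phi(L/\sigma_-)-1\big\}.
\]
The infimum in the theorem is at most the left side. Let $\sigma_\pm\to\sigma$. \qed

\subsection{Proof of Corollary \ref{c:zero}}

First note that $\sigma_\rho(Q')\to\sigma_\rho(Q)$ if $Q'\to Q$ in total variation with $S$ uniformly bounded. Indeed, $M$, $\beta$, $p$, $\psi_0$ and $\dot\psi_0$ converge uniformly on bounded sets. So does each term of the series \eqref{eq:psi}, and the terms are dominated by a geometric sequence. This includes the case $\rho=0$.

In the running example, let $A$ have a density proportional to the fourth power of a narrow, infinitely differentiable bump function. The resulting $Q$ is smooth. For small $\delta$, every $Q'\in\mathcal Q_\delta(Q)$ has $0<\sigma_0(Q')<2\sigma_0(Q)$. By Theorem \ref{t:limit}, condition \eqref{eq:short} holds with $\rho_0=0$ and $L=2Rz\sigma_0(Q)$. Theorem \ref{t:lower} and \eqref{eq:ex} bound the infimum by
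\[
2\Phi\Big(2Rz\sqrt{\Var(A)}\,\frac{2-\rho}{|\rho|}\Big)-1 .
\]
Let the width of the bump tend to zero. \qed

\subsection{Proof of Theorem \ref{t:attain}}

Step 2(b) of Algorithm \ref{alg} is a contraction in $\log u$ with modulus $|\rho|$, so it converges. Since $S_i=A_i+\rho\log N_i$, its limit satisfies
\[
S_i+\log u_i=A_i+\rho\log\Big(\eta(G_i)e^{S_i}u_i+\sum_jW_jK(G_i,G_j)e^{S_j}u_j\Big).
\]
This is the equilibrium condition for $\sum_iW_i\delta_{C_i}$. Hence $S_i+\log u_i=S_i^W$, which proves part 1.

Apply Lemma \ref{l:exp} with both $W$ and $W'$ equal to the bootstrap weights, use the delta method, and subtract \eqref{eq:hat}. This gives
\[
\hat\theta^{**}-\hat\theta=(\nu_n^*-\nu_n)\psi_\rho+o_p(n^{-1/2}).
\]
Part 2 follows from \eqref{eq:mult} as in the proof of Theorem \ref{t:limit}.

For part 3, use the continuity of $\sigma_\rho$ to choose $\delta$ such that Assumption \ref{a:est} holds and $0<z\sigma_\rho(Q')<L$ for all $\rho\in\mathcal R$ and $Q'\in\mathcal Q_\delta(Q)$. By part 2, the endpoints of $\mathrm{EB}_n(\rho)$ are $\hat\theta\pm z\sigma_\rho(Q')/\sqrt n+o_p(n^{-1/2})$ under $\PP^n_{\rho,Q'}$. By Theorem \ref{t:contig}, the same holds under $\PP^n_{\rho_0,Q'}$ for every $\rho_0$. Since $\mathcal R$ is finite, the convex hull satisfies \eqref{eq:short}. If the true $\rho$ belongs to $\mathcal R$, the hull contains $\mathrm{EB}_n(\rho)$, whose coverage tends to $1-\alpha$. \qed

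\end{document}
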